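\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Tr}{\mathcal{T}}

\begin{document}

\title{Recovery from Perturbations under Delayed Feedback Requires More Memory Than a Forward Model:\\ A Sharp Bound for Lipschitz Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Volkinshtein and Meir showed that a controller which observes its plant with a delay $D$, and performs a rich enough set of tasks, must contain a forward model. In terms of memory this calls for $n$ state variables, where $n$ is the dimension of the plant. We ask how many are needed if the plant can be perturbed, and exact task performance must resume within time $R$ after any perturbation ends. We consider deterministic control-affine plants whose tasks separate states, and can command the same short steering movements from all nearby states, in a Lipschitz manner. Every Lipschitz controller, however nonlinear or time-varying, then needs $R>D$ and at least $nR/(R-D)$ state variables. The bound, rounded up, is attained for every controllable linear plant with minimum effort reaching tasks. Thus memory for one copy of the state never yields recovery, while memory for $k$ copies yields recovery in time $kD/(k-1)$ and no sooner. This last statement also holds for controllers whose memory is merely continuous in the tasks. For minimum jerk movements that end at rest, we determine the least value of $R-D$ to within a factor of three.
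\end{abstract}

\section{Introduction}

Sensory signals reach the motor system late, and a common explanation of how it copes is that it predicts the present state of the body from copies of its own commands \cite{Smith,Miall}. Volkinshtein and Meir \cite{VM} proved that such prediction is unavoidable. If tasks can be issued at any moment, and any two plant states call for different controls under some task, then the present state is a function of the controller's memory and the delayed observation. They also constructed a controller that performs all tasks correctly. Its memory holds a whole control signal.

These two results are far apart. The first accounts for $n$ numbers, while the second uses infinitely many. In the setting of \cite{VM} the first is the true cost, for a disappointing reason. The initial state is known and nothing disturbs the plant, so a single simulated copy of the plant stays correct forever, and the feedback need never be read. A limb, however, is pushed and loaded. We therefore require that the controller also recover from perturbations within a time $R$, and ask how far the necessity theorem can then be strengthened.

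Earlier work is of two kinds. Within control theory, predictors are known to be optimal for linear quadratic problems \cite{Kleinman}, and to be present in every stabilizing linear dead-time controller \cite{MR}. Many predictors have been designed. Those of \cite{MT,GMP,TNN} contain delay elements, and hence have infinite dimensional memory, while finite order approximations such as \cite{TGC} aim at stability. The closest to our construction are the resetting predictor of \cite{MLC}, intermittent control \cite{GLLG}, and the sampled predictors of \cite{KK}. The last achieve deadbeat behavior from finitely many stored values, by holding the control constant between samples. These are design results, and do not bound the order of an arbitrary controller from below.

The second kind of work shows that competent agents must contain world models or predictive memory \cite{Richens,Nayebi,Yamin}, or bounds the loss caused by a finite memory in partially observed decision processes \cite{KES}. It does not relate memory to delay and recovery time. We know of no earlier result that determines the least order needed for a given recovery time.

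Our tools have precedents. The idea of exposing a controller's knowledge by suddenly issuing a task is from \cite{VM}. Splicing runs at moments of equal memory is the crossing sequence method \cite{Hennie}. Invariance of domain is a standard source of memory bounds; see \cite{PCD,Alvarez} for recent uses. The dimension count in our main proof is modeled on the dimension profiles of linear codes \cite{Forney}.

In summary, under the assumptions on the tasks stated in section \ref{sec:general}, we prove that a Lipschitz controller with $N$ state variables satisfies
\begin{equation}\label{eq:law}
\frac{n}{N}+\frac{D}{R}\le 1,
\end{equation}
and that equality is attained, for each $N>n$, in minimum effort control of any controllable linear plant. Section \ref{sec:results} describes the results informally. Section \ref{sec:methods} gives the definitions and proofs, and section \ref{sec:discussion} lists what remains open.

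\section{Results}\label{sec:results}

\subsection{Problem definition}

The plant and the observation are
\begin{equation}\label{eq:plant}
\dot x_t=f(x_t)+G(x_t)u_t+w_t,\qquad y_t=x_{(t-D)_+},
\end{equation}
where $x_t\in\RR^n$, $u_t$ is the control, $w_t$ is an unobserved perturbation, and $(t)_+=\max(t,0)$. Tasks are issued one after another without warning. The controller has a memory $x^c_t\in\RR^N$, and we call $N$ its \emph{order}. It may consult the observation, the current task, the time at which that task was issued, and a clock, all free of charge.

The controller has \emph{recovery time} $R$ if it performs a task correctly whenever no perturbation acts during the task or during the $R$ time units before it. At other times it may do anything. It may, for instance, stop the plant and wait, or move the plant in order to leave itself a message in the delayed observations. When $w=0$ the requirement is the correct task performance of \cite[Definition 6]{VM}. The controller of \cite[Theorem 7]{VM}, with its infinite dimensional memory, has recovery time $D$.

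\subsection{Example: a scalar time optimal problem}

Take the first example of \cite{VM}, in which $\dot x=-x+u$, $|u|\le1$, and each task is to reach a target in minimum time. With $N=1$ the controller can simulate the plant. With $N=2$ it can also store its estimate at one instant, wait until that instant is observed, and correct itself by the discrepancy. Repeating this gives recovery time $2D$. With $N-1$ staggered samples it obtains $ND/(N-1)$.

No continuous controller does better (Theorem \ref{thm:scalar}). The reason, informally, is as follows. If the memory is small, two different recent movements leave the same trace in it. A perturbation can then turn one movement into the other without provoking a response. Such alterations can be applied in succession. When enough of them exist, they combine into a displacement that stays unnoticed for too long after the perturbation has stopped.

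\subsection{General results}

Two properties of the task set matter. The tasks must \emph{separate} states, a weaker requirement than that of \cite{VM}. They must also be able to \emph{steer} the plant locally, in such a way that a given steering control can be commanded from displaced starting states as well. Let $r\ge1$ be the number of independent displacements for which this is possible; for a rich task set $r=n$. We prove that finite recovery time requires $N>n$, and that
\begin{align}
R&\ge D\Bigl(1+\frac{1}{\lceil (N-n)/r\rceil}\Bigr)&&\text{for continuous controllers (Theorem \ref{thm:cont})},\label{eq:cont}\\
R&\ge D\Bigl(1+\frac{r}{N-n}\Bigr)&&\text{for Lipschitz controllers (Theorem \ref{thm:lip})}.\label{eq:lip}
\end{align}
For \eqref{eq:lip}, steering and separation must hold with Lipschitz estimates. When $r=n$ it is the inequality \eqref{eq:law}. Conversely, if the plant is linear and a state feedback performs the tasks without delay, then $R=ND/(N-n)$ is achievable (Theorem \ref{thm:build}).

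\subsection{Minimum effort and minimum jerk control}

For a controllable linear plant that must reach arbitrary target states in a fixed time with minimum effort, the bounds meet. The least order of a Lipschitz controller with recovery time $R>D$ is exactly
\[
\Bigl\lceil \frac{nR}{R-D}\Bigr\rceil
\]
(Theorem \ref{thm:effort}). Planar minimum jerk control \cite{FH} with prescribed final position, velocity and acceleration is a case with $n=6$. For $D=200$ ms, recovery within 400, 250 and 210 ms takes exactly 12, 30 and 126 state variables.

If all movements end at rest, as in \cite{VM}, our bounds apply with $r=2$ (Theorem \ref{thm:jerk}). This includes movements of a single fixed duration, where the criterion of \cite{VM} does not apply. The lower bound \eqref{eq:law} also holds for nonlinear arms with suitable tasks (Theorem \ref{thm:arm}).

\section{Methods and Detailed Proofs}\label{sec:methods}

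\subsection{Basic definitions}

In \eqref{eq:plant}, $f$ and $G$ are $C^1$ and $D>0$. Controls take values in $U\subseteq\RR^m$. Controls and perturbations are piecewise continuous and continuous from the right, and we set $w_t=0$ for $t<0$. The state lies in a set $X$ containing a neighborhood of $0$. When $w=0$, solutions exist for all time and stay in $X$. We consider only perturbations that keep the state in $X$.

A task $x^*$ is specified by a vector of real parameters, its \emph{target}, and possibly by a duration. As in \cite{VM}, $U^*_t(x,x^*)$ is the nonempty set of controls on $[0,t)$ that are correct for $x^*$ from the state $x\in X$. In an optimal control problem these are the restrictions of optimal controls, continued arbitrarily after completion. A \emph{schedule} is a finite list of tasks with their issue times; each task is in force until the next is issued. The issue times and durations form the \emph{timing} of the schedule. A \emph{trial} is a run of the closed loop with a given initial state, schedule and perturbation.

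\begin{defn}
A \emph{controller of order $N$} has a memory $x^c_t\in\RR^N$, with $x_0^c$ a function of $x_0$. For each $s<t$, a \emph{transition map} gives $x^c_t$ and $u|_{[s,t)}$ as a function of $x^c_s$, the tasks in force during $[s,t)$ with their issue times, and $y|_{[s,t]}$. These maps are consistent under concatenation of intervals. If the memory jumps at $t$, then $x^c_t$ is its value before the jump.
\end{defn}

\begin{defn}
The controller has \emph{recovery time} $R<\infty$ if the following holds in every trial. Whenever a task $x^*$ is issued at $s$ and is in force on $[s,t)$, and $w=0$ on $[s-R,t)$, we have $u_{s+\cdot}\in U^*_{t-s}(x_s,x^*)$.
\end{defn}

\begin{defn}
The controller is \emph{continuous} if, in unperturbed trials with a given initial state, $x^c_t$ depends continuously on the targets and issue times of the tasks issued before $t$, their number and durations being fixed. It is \emph{Lipschitz} if, for each $s<t$ and each fixed timing, the transition map is locally Lipschitz in $x^c_s$, the targets and $y$. Here $y$ is measured in the supremum norm and $u$ in the $L^1$ norm.
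\end{defn}

Continuity places no restriction on the response to a perturbation. The Lipschitz class contains controllers given by locally Lipschitz differential equations and output maps, with locally Lipschitz resets at clock times and at task switches. No uniformity of the constants is assumed.

\subsection{General results}\label{sec:general}

We give the construction first, and then show that it cannot be improved.

\begin{thm}\label{thm:build}
Let the plant be $\dot x=Ax+Bu+w$. Suppose that a feedback law $u=\kappa(\sigma,x,x^*)$, where $\sigma$ is the time since the task was issued, performs every task correctly from every state in $X$ when $w=0$. Suppose also that its unperturbed closed loop has a unique forward solution from every $x\in\RR^n$ and $\sigma\ge0$. Then for each $N>n$ there is a controller of order $N$ with recovery time $ND/(N-n)$. It consists of a periodic linear estimator followed by $\kappa$.
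\end{thm}

\begin{proof}
Put $K=N-n$, $\tau=D/K$ and $\Phi=e^{A\tau}$. Choose row vectors $c_j$, $j\in\mathbb Z$, with $c_{j+n}=c_j$, such that for every $j$ the rows
\[
c_j,\quad c_{j-1}\Phi^{-1},\quad\dots,\quad c_{j-n+1}\Phi^{-(n-1)}
\]
are independent. This is possible because the $n$ determinants involved are nonzero polynomials in $c_1,\dots,c_n$. Define columns $g_j$ by $c_jg_j=1$ and $c_{j-i}\Phi^{-i}g_j=0$ for $0<i<n$.

The memory consists of an estimate $\hat x$, with $\hat x_0=x_0$, and $K$ scalar registers. The control is $\kappa(\sigma,\hat x,x^*)$. Between multiples of $\tau$ the registers are constant and $\dot{\hat x}=A\hat x+Bu$. At time $j\tau+D=(j+K)\tau$, for $j\ge0$, the controller performs \emph{update} $j$:
\[
\varepsilon=c_jy-\rho_j,\qquad
\hat x\leftarrow\hat x+\Phi^Kg_j\varepsilon,\qquad
\rho_l\leftarrow\rho_l+c_l\Phi^{l-j}g_j\varepsilon\quad(j<l<j+K).
\]
It then discards $\rho_j$. At each time $l\tau\ge0$, after any update due then, it stores $\rho_l=c_l\hat x$. No more than $K$ registers are ever in use.

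Let $\bar x_t$ solve $\dot{\bar x}=A\bar x+Bu$ with $\bar x_0=x_0$, and write
\[
x_t=\bar x_t+e^{At}W_t,\qquad \hat x_t=\bar x_t+e^{At}\hat W_t .
\]
Then $W_t=\int_0^te^{-As}w_s\,ds$, which is zero for $t\le0$. The vector $\hat W$ starts at zero and changes only at updates, where it increases by $\Phi^{-j}g_j\varepsilon$. By induction, every stored register satisfies $\rho_l=c_l(\bar x_{l\tau}+\Phi^l\hat W_t)$. Hence in update $j$ we have $\varepsilon=c_j\Phi^j(W_{j\tau}-\hat W)$. This update makes $c_j\Phi^j\hat W$ equal to $c_j\Phi^jW_{j\tau}$, and leaves $c_l\Phi^l\hat W$ unchanged for $j-n<l<j$. It follows that for $j\tau\le t-D<(j+1)\tau$, after any update at $t$,
\[
c_l\Phi^l\hat W_t=c_l\Phi^lW_{l\tau}\qquad(j-n<l\le j).
\]
For negative $l$ this holds because both sides start at zero.

Set $R=D+n\tau=ND/(N-n)$. The times $l\tau$ above all lie in $(t-R,t)$. If $w=0$ on $[t-R,t)$, then each $W_{l\tau}$ equals $W_t$, and independence of the rows gives $\hat x_t=x_t$. So the control coincides with the undelayed feedback throughout any task that has to be performed correctly.
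\end{proof}

For the lower bounds we return to the general plant \eqref{eq:plant}. Each of the following assumptions is to hold for all sufficiently small $\delta>0$.

\begin{assumption}[Steering]\label{ass:steer}
There are a subspace $E\subseteq\RR^n$ of dimension $r\ge1$, independent of $\delta$, an open ball $\Omega\subseteq X$ centered at $0$, and schedules $\theta(p,q)$ on $[0,\delta)$ for $p,q\in\Omega$. The schedules have a fixed number of tasks with fixed durations, the first issued at time $0$. Their targets and issue times are continuous in $(p,q)$. Moreover:
\begin{enumerate}
\item[(a)] Correct execution of $\theta(p,q)$ from $p$ determines a unique control $v(p,q)$, which takes $p$ to $q$ in time $\delta$.
\item[(b)] If $p'\in\Omega$, $p'-p\in E$, and $v(p,q)$ takes $p'$ to $q'\in\Omega$, then $q'-q\in E$ and $v(p',q')=v(p,q)$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Separation]\label{ass:sep}
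For any distinct $p,p'\in X$ there is a task $x^*$ with $U^*_\delta(p,x^*)\cap U^*_\delta(p',x^*)=\emptyset$.
\end{assumption}

\begin{assumption}[Lipschitz estimates]\label{ass:reg}
The timing of $\theta(p,q)$ is fixed. Its targets, and $v(p,q)\in L^1$, are locally Lipschitz in $(p,q)$. There are a task $x^\circ$ and a constant $\gamma>0$ such that $\|u-u'\|_1\ge\gamma|p-p'|$ whenever $p,p'\in\Omega$, $u\in U^*_\delta(p,x^\circ)$ and $u'\in U^*_\delta(p',x^\circ)$.
\end{assumption}

For the rest of this subsection, let Assumption \ref{ass:steer} hold and fix a controller of order $N$ with recovery time $R=D+h$, $h>0$. For a large integer $d\ge3$ put
\[
\delta=D/d,\qquad H=\lceil h/\delta\rceil+1,\qquad L=d(H+3).
\]
\emph{Step} $i$ is the interval $[i\delta,(i+1)\delta)$. During step $i$ the controller observes the motion of step $i-d$, or the constant $x_0$ if $i<d$.

A \emph{path} is a point $P=(P_1,\dots,P_L)\in\Omega^L$, and we put $P_0=0$. The trial $\Tr(P)$ starts at $0$, is unperturbed, and uses the schedule $\theta(P_i,P_{i+1})$ on step $i$. Its state at time $j\delta$ is $P_j$. Denote its memory at that time by $M_j(P)$. Let $\varphi_i$ be the time-$\delta$ flow of the plant under the control $v(P_i,P_{i+1})$. It is $C^1$ and injective, with invertible derivative.

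If the controller is continuous, then so is $M_j$. If it is Lipschitz and Assumption \ref{ass:reg} holds, then $M_j$ is locally Lipschitz. This follows by induction on $j$, since by Gronwall's inequality the motion in a step is locally Lipschitz in its initial state and in its control in $L^1$.

The first lemma adapts \cite[Theorem 9]{VM} to these trials.

\begin{lem}\label{lem:fm}
Let $P,P'$ be paths that agree at all indices $\le j-d+1$.
\begin{enumerate}
\item Under Assumption \ref{ass:sep}, $M_j(P)=M_j(P')$ implies $P_j=P'_j$.
\item For a Lipschitz controller under Assumption \ref{ass:reg}, $|P_j-P'_j|\le C|M_j(P)-M_j(P')|$ when $P,P'$ lie in a small neighborhood of a given path. The constant $C$ depends only on the neighborhood.
\end{enumerate}
\end{lem}

\begin{proof}
Run both trials until time $j\delta$, and then issue the same task in both. The observations during step $j$ coincide. Equal memories therefore give equal controls, and part 1 follows by choosing a separating task. For part 2 issue $x^\circ$. The controls differ by at least $\gamma|P_j-P'_j|$, and by at most a constant times the difference of the memories.
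\end{proof}

This lemma uses no perturbations. With invariance of domain, part 1 gives $N\ge n$ for continuous controllers. When $w=0$ that bound is attained by feeding a simulated copy of the plant into a state feedback, whenever such a feedback exists. To go further we must perturb the plant.

\begin{defn}
Let $I_j=\{j-d+2,\dots,j-1\}$. A \emph{chain} from $P$ to $Q$ is a sequence of paths $P=P^0,P^1,\dots,P^L=Q$ in which $P^j$ and $P^{j-1}$ differ only at indices in $I_j$. The chain is \emph{silent} if $M_j(P^j)=M_j(P^{j-1})$ for all $j$.

A \emph{block} is a set of indices $\{a,\dots,b\}$ with $a\ge1$, $b=a+H$ and $b+d-1\le L$. The path $Q$ is \emph{displaced} from $P$ on this block if $Q_a-P_a\in E\setminus\{0\}$ and $Q_{i+1}=\varphi_i(Q_i)$ for $a\le i<b$, where the $\varphi_i$ are the flows of $P$.
\end{defn}

In a chain, $P^i$ agrees with $P$ at indices $\ge i$ and with $Q$ at indices $\le i-d+1$. Consequently:
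\begin{equation}\label{eq:splice}
\text{on step $i$, the trial $\Tr(P^i)$ has the schedule of $\Tr(P)$ and the observations of $\Tr(Q)$.}
\end{equation}

Given paths $P,Q$ and a block, put $J=b+d-1$ and define a \emph{spliced trial} as follows. It starts at $0$ and uses the schedules of $\Tr(P)$ on steps $0,\dots,J-1$. At time $J\delta$ one further task, the \emph{probe}, is issued. On each step $i<a$ the perturbation is $w=G(x)\bigl(v(Q_i,Q_{i+1})-u\bigr)$, so that the plant moves exactly as in $\Tr(Q)$. From time $a\delta$ on, $w=0$. Since $(J-a)\delta=(H+d-1)\delta\ge R$, the probe must be performed correctly. Up to and including step $J$, the controller observes only steps before $b$.

\begin{lem}\label{lem:silent}
Under Assumption \ref{ass:sep}, there is no silent chain from a path $P$ to a path $Q$ that is displaced from $P$ on a block.
\end{lem}

\begin{proof}
Suppose there is one, and consider the spliced trial. By Assumption \ref{ass:steer}(b), $v(Q_i,Q_{i+1})=v(P_i,P_{i+1})$ for $a\le i<b$. We claim that for $0\le i\le J$ the memory at time $i\delta$ is $M_i(P^i)$, and the controls on all earlier steps are those of $\Tr(P)$.

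This is clear for $i=0$. If it holds for $i$, then the plant has moved as in $\Tr(Q)$ on all steps before $\min(i,b)$. So the observations on step $i$ are those of $\Tr(Q)$. If $i<J$, then by \eqref{eq:splice} the controller has the same memory, schedule and observations on step $i$ as in $\Tr(P^i)$. It therefore applies $v(P_i,P_{i+1})$ and reaches the memory $M_{i+1}(P^i)=M_{i+1}(P^{i+1})$. This proves the claim.

At time $J\delta$ the state is $\varphi_{J-1}\circ\dots\circ\varphi_a(Q_a)$, which differs from $P_J$ because the flows are injective. In $\Tr(P^J)$ the state at that time is $P_J$. The two trials have the same memory at time $J\delta$ and the same observations on step $J$. They thus respond identically to any probe, and both responses must be correct. This contradicts Assumption \ref{ass:sep}.
\end{proof}

\begin{thm}\label{thm:cont}
Under Assumptions \ref{ass:steer} and \ref{ass:sep}, a continuous controller of order $N$ with recovery time $R$ satisfies $N>n$ and \eqref{eq:cont}.
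\end{thm}

\begin{proof}
We show that if $R=D+h>D$, and $k\ge0$ is an integer with $kh<D$, then $N>n+kr$. Taking $k=0$ and then $k=\lceil(N-n)/r\rceil$ gives the theorem for $R>D$. It also excludes $R\le D$, since a controller with recovery time $R$ has every larger recovery time.

Choose $d$ so large that $k(H+1)\le d-3$. Fix $j$ with $d-1\le j\le H+d-1$, and let $o=j-d+2$ be the first index of $I_j$. Choose $k$ disjoint blocks in $I_j\setminus\{o\}$. For a path $P$ and a small $e=(e_0,e_1,\dots,e_k)\in\RR^n\times E^k$, define the path $P(e)$ as follows. Add $e_0$ to $P_j$. On the $l$th block, add $e_l$ to the first entry and generate the remaining entries with the flows $\varphi_i$ of $P$. Leave all other entries unchanged. By Assumption \ref{ass:steer}(b), $P(e)$ has the same controls as $P$ within each block.

Let $P'$ differ from $P$ at most at the index $o$. We claim that
\begin{equation}\label{eq:inj}
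M_j(P'(e'))=M_j(P(e))\quad\Longrightarrow\quad e'=e.
\end{equation}
Indeed, Lemma \ref{lem:fm} gives $e'_0=e_0$. The two paths then differ only in $I_j$, so passing from one to the other at stage $j$ is a silent chain. If $e'_l\ne e_l$, then $P'(e')$ is displaced from $P(e)$ on the $l$th block, contrary to Lemma \ref{lem:silent}.

With $P'=P$, \eqref{eq:inj} says that the continuous map $e\mapsto M_j(P(e))$ is injective. By invariance of domain, $N\ge n+kr$. Suppose that equality holds. Then the image of this map is a neighborhood of $M_j(P)$. Thus, for $P'$ near $P$ and differing from it only at $o$, we have $M_j(P')=M_j(P(e))$ for some $e$. By \eqref{eq:inj}, $e=0$. Hence $M_j$ is locally constant in the entry $j-d+2$ at every path. Since $\Omega$ is connected, $M_j$ does not depend on that entry at all.

This holds for every $j$ with $1\le j-d+2\le H+1$. Take $Q$ slightly displaced from $P$ on the block $\{1,\dots,H+1\}$ and equal to $P$ elsewhere. Let $P^j$ agree with $Q$ at indices $\le j-d+2$ and with $P$ at the others. This chain is silent, contradicting Lemma \ref{lem:silent}. Therefore $N>n+kr$.
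\end{proof}

The rounding in \eqref{eq:cont} arises from counting the blocks that fit into a single delay interval. For Lipschitz controllers we remove it by counting over many intervals at once.

Let the controller be Lipschitz and let Assumption \ref{ass:reg} hold. By Rademacher's theorem there is a path $P$ at which all of $M_1,\dots,M_L$ are differentiable. Fix it. For $d-1\le j\le L$ define
\[
Z_j=\bigl\{z\in(\RR^n)^L:\ z\text{ is supported on }I_j\cup\{j\},\ M_j'(P)z=0\bigr\},
\qquad \mathcal C=\sum_j Z_j .
\]
Applying part 2 of Lemma \ref{lem:fm} to $P$ and $P+\lambda z$, with $\lambda\to0$, shows that $z_j=0$ for $z\in Z_j$. Also $\dim Z_j\ge(d-1)n-N$. Hence
\begin{equation}\label{eq:codim}
Z_j\text{ has codimension at most $N-n$ in the space of vectors supported on }I_j .
\end{equation}

\begin{lem}\label{lem:linear}
There are no $z\in\mathcal C$ and block $\{a,\dots,b\}$ such that $z_a\in E\setminus\{0\}$ and $z_{i+1}=\varphi_i'(P_i)z_i$ for $a\le i<b$.
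\end{lem}

\begin{proof}
Suppose otherwise. Write $z=\sum_jz^j$ with $z^j\in Z_j$, and put $z^j=0$ for $j<d-1$. For small $\lambda>0$, the paths $P^j=P+\lambda(z^1+\dots+z^j)$ form a chain from $P$ to $Q=P+\lambda z$. Differentiability at $P$ gives
\begin{equation}\label{eq:almost}
M_j(P^j)-M_j(P^{j-1})=o(\lambda)\qquad(\lambda\to0).
\end{equation}
Let $\tilde Q_a=Q_a$ and $\tilde Q_{i+1}=\varphi_i(\tilde Q_i)$ for $a\le i<b$. Then $\tilde Q_i=Q_i+o(\lambda)$. Assumption \ref{ass:steer}(b) gives $v(\tilde Q_i,\tilde Q_{i+1})=v(P_i,P_{i+1})$. Since $v$ is locally Lipschitz,
\begin{equation}\label{eq:samev}
\|v(Q_i,Q_{i+1})-v(P_i,P_{i+1})\|_1=o(\lambda)\qquad(a\le i<b).
\end{equation}

Consider the spliced trial with probe $x^\circ$. We claim that for $0\le i\le J$ the memory at time $i\delta$ is $M_i(P^i)+o(\lambda)$, and the controls on all earlier steps are within $o(\lambda)$ of those of $\Tr(P)$ in $L^1$.

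The claim holds for $i=0$. Assume it for $i$. The plant moves exactly as in $\Tr(Q)$ until time $a\delta$. By \eqref{eq:samev} and Gronwall's inequality, it stays uniformly within $o(\lambda)$ of $\Tr(Q)$ on all steps before $\min(i,b)$. By \eqref{eq:splice}, the observations on step $i$ are then within $o(\lambda)$ of those of $\Tr(P^i)$. If $i<J$, the schedules on this step are also the same. As $\lambda\to0$, the arguments of the transition map in both trials tend to those in $\Tr(P)$, so one local Lipschitz constant applies. The control is therefore $v(P_i,P_{i+1})+o(\lambda)$, and the next memory is $M_{i+1}(P^i)+o(\lambda)$. By \eqref{eq:almost} this proves the claim for $i+1$.

The state at time $J\delta$ is consequently
\[
P_J+\lambda\xi+o(\lambda),\qquad \xi=\varphi'_{J-1}(P_{J-1})\cdots\varphi'_a(P_a)z_a\ne0 .
\]
Compare this with $\Tr(P^J)$, interrupted by the same probe at time $J\delta$, when its state is $P_J$. The memories, and the observations on step $J$, differ by $o(\lambda)$. Hence so do the two controls. Both controls are correct, so by Assumption \ref{ass:reg} they differ by at least $\gamma\lambda|\xi|-o(\lambda)$. This is impossible for small $\lambda$.
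\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:lip}
Under Assumptions \ref{ass:steer} and \ref{ass:reg}, a Lipschitz controller of order $N$ with recovery time $R$ satisfies $R>D$ and
\[
N\ge n+\frac{rD}{R-D}.
\]
\end{thm}

\begin{proof}
First let $R=D+h>D$. Let $V_i$ be the space of vectors in $(\RR^n)^L$ supported on $\{1,\dots,i\}$, and put
\[
\nu(i)=\dim\bigl((V_i+\mathcal C)/\mathcal C\bigr),\qquad \nu(0)=0 .
\]
We bound the growth of $\nu$ from both sides.

The space $V_{j-1}$ is the sum of $V_{j-d+1}$ and the vectors supported on $I_j$. Since $Z_j\subseteq\mathcal C$, \eqref{eq:codim} gives
\begin{equation}\label{eq:up}
\nu(j-1)-\nu(j-d+1)\le N-n\qquad(d-1\le j\le L).
\end{equation}
For a block $\{a,\dots,b\}$, consider the vectors $z$ supported on it with $z_a\in E$ and $z_{i+1}=\varphi_i'(P_i)z_i$ for $a\le i<b$. They form an $r$-dimensional subspace of $V_b$. If a nonzero one belonged to $V_{a-1}+\mathcal C$, some element of $\mathcal C$ would agree with it on the block, contrary to Lemma \ref{lem:linear}. Hence
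\begin{equation}\label{eq:down}
\nu(b)-\nu(a-1)\ge r .
\end{equation}

Let $\ell=(d-2)(H+1)$, so that $\ell+d\le L$. The indices $1,\dots,\ell$ can be divided into $d-2$ blocks, or into $H+1$ intervals of length $d-2$. Summing \eqref{eq:down} over the former and \eqref{eq:up} over the latter yields
\[
r(d-2)\le\nu(\ell)\le(N-n)(H+1).
\]
As $d\to\infty$ we have $(d-2)/(H+1)\to D/h$, and so $N-n\ge rD/h$. If $R\le D$, this would hold for every $h>0$, which is impossible.
\end{proof}

\subsection{Scalar time optimal control}

Let $\dot x=-x+u+w$ and $U=[-1,1]$. States and targets lie in $X=(-1,1)$, and a task is to reach the target in minimum time. This is the example of \cite[section 2.2]{VM} without the endpoints $\pm1$, which cannot be reached in finite time.

\begin{thm}\label{thm:scalar}
In this problem no continuous controller of order $N\le1$ has a recovery time. For $N\ge2$, the least recovery time of a continuous controller of order $N$ is $ND/(N-1)$.
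\end{thm}

\begin{proof}
The midpoint of two states is a separating target, since the optimal controls begin with opposite signs. For steering, issue the target $1/2$ at time $0$ and the target $-1/2$ at a time $\alpha\in(0,\delta)$. For small $p$ and $\delta$ neither is reached, so the control is $+1$ before $\alpha$ and $-1$ after it. The final state is $e^{-\delta}p+g(\alpha)$, where $g$ increases continuously and strictly from a negative to a positive value. Take $\alpha=g^{-1}(q-e^{-\delta}p)$. The control depends only on $q-e^{-\delta}p$, so Assumption \ref{ass:steer} holds with $r=n=1$. Theorem \ref{thm:cont} gives the lower bound.

For the upper bound apply Theorem \ref{thm:build}, with $\kappa=\operatorname{sgn}(x^*-x)$ for $x\ne x^*$ and $\kappa=x^*$ at $x=x^*$. In unperturbed trials the memory consists of the state and of linear functions of its values at fixed times. These depend continuously on the schedule.
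\end{proof}

\subsection{Minimum effort and minimum jerk control}

Let $\dot x=Ax+Bu+w$ with $(A,B)$ controllable, $X=\RR^n$ and $U=\RR^m$, and fix $T>0$. A \emph{minimum effort task} asks that a target $x^*\in\RR^n$ be reached at time $T$ after its issue, with $\int_0^T|u|^2dt$ as small as possible.

\begin{thm}\label{thm:effort}
For these tasks no Lipschitz or continuous controller of order $N\le n$ has a recovery time. For $N>n$, the least recovery time of a Lipschitz controller of order $N$ is $ND/(N-n)$. The same is true of continuous controllers when $n$ divides $N$.
\end{thm}

\begin{proof}
Let $\Gamma_t=\int_0^te^{-As}BB^\top e^{-A^\top s}ds$, which is positive definite for $t>0$. The unique optimal control from $p$ is
\[
u_t=B^\top e^{-A^\top t}\eta,\qquad \eta=\Gamma_T^{-1}(e^{-AT}x^*-p).
\]
For $\delta<T$ it takes $p$ to $e^{A\delta}(p+\Gamma_\delta\eta)$ at time $\delta$. Let $\theta(p,q)$ be the single task with target $e^{AT}(p+\Gamma_T\eta)$, where $\eta=\Gamma_\delta^{-1}(e^{-A\delta}q-p)$. The target and the control are linear in $(p,q)$, and the control depends only on $q-e^{A\delta}p$. Thus Assumption \ref{ass:steer} holds with $r=n$. For the target $0$, the map $p\mapsto u|_{[0,\delta)}$ is linear, and it is injective because $\Gamma_\delta$ is positive definite. This gives Assumptions \ref{ass:sep} and \ref{ass:reg}. The lower bounds follow from Theorems \ref{thm:cont} and \ref{thm:lip}.

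Now apply Theorem \ref{thm:build} with
\[
\kappa(\sigma,x,x^*)=B^\top\Gamma_{T-\sigma}^{-1}\bigl(e^{-A(T-\sigma)}x^*-x\bigr)\quad(\sigma<T),
\]
and $\kappa=0$ afterwards. Between updates and task switches, the estimate follows the optimal trajectory from its current value, so the control stays bounded as $\sigma\to T$. For a fixed timing, each transition map is a finite composition of bounded linear maps, so the controller is Lipschitz. It is continuous for the same reason as in Theorem \ref{thm:scalar}.
\end{proof}

Planar minimum jerk control is the case of two triple integrators. We next restrict its targets to states with zero velocity and acceleration, as in \cite[section 2.5]{VM}. The duration $T$ may be fixed or may be part of the task.

\begin{thm}\label{thm:jerk}
For planar minimum jerk movements that end at rest, no Lipschitz controller of order $N\le6$ has a recovery time. For $N>6$, the infimum $R_N$ of the recovery times of Lipschitz controllers of order $N$ satisfies
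\[
\frac{2D}{N-6}\le R_N-D\le\frac{6D}{N-6}.
\]
\end{thm}

\begin{proof}
The controller of Theorem \ref{thm:effort}, using the duration of the current task, gives the upper bound. The verification of separation there used only a single duration and the target $0$, so it still applies. It remains to construct steering schedules with fixed timing and linear targets.

Fix one duration $T$ and consider one axis. A task with target position $\alpha$, run for time $\sigma=\delta/3$, maps the state $p$ to $Fp+\beta\alpha$ for some matrix $F$ and vector $\beta$. Its jerk is a polynomial in time whose coefficients are linear in $(p,\alpha)$. For $p=0$ the initial jerk is $60\alpha/T^3$. In the coordinates $(x,\sigma\dot x,\sigma^2\ddot x)$ we therefore have, as $\sigma\to0$,
\[
F\to F_0=\begin{pmatrix}1&1&1/2\\0&1&1\\0&0&1\end{pmatrix},\qquad
\frac{T^3}{60\sigma^3}\,\beta\to\beta_0=\begin{pmatrix}1/6\\1/2\\1\end{pmatrix}.
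\]
The vectors $\beta_0$, $(F_0-I)\beta_0=(1,1,0)^\top$ and $(F_0-I)^2\beta_0=(1,0,0)^\top$ are independent. Hence $\beta,F\beta,F^2\beta$ are independent for small $\delta$. So there are unique targets, linear in $(p,q)$, that take $p$ to $q$ when issued at times $0$, $\sigma$ and $2\sigma$. Use these on both axes as $\theta(p,q)$.

Translating $p$ and all three targets by the same position vector leaves the jerk unchanged, and translates $q$ by that vector. By uniqueness of the targets, Assumption \ref{ass:steer}(b) holds with $E$ the plane of position translations. Theorem \ref{thm:lip} applies with $n=6$ and $r=2$.
\end{proof}

\subsection{Nonlinear arms}

Consider a rigid arm with revolute joints, each driven by an unconstrained torque. The state consists of the joint angles and velocities, so $X=\RR^n$. Choose the origin of torque so that $0$ is an equilibrium. Suppose that the tasks include the following two kinds: applying any prescribed torque $\alpha_0+\alpha_1t$, and moving to rest at $0$ in any prescribed time, with joint angles that are cubic in time.

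\begin{thm}\label{thm:arm}
For such an arm and task set, every Lipschitz controller of order $N$ with recovery time $R$ satisfies $R>D$ and $N\ge nR/(R-D)$.
\end{thm}

\begin{proof}
Linearize at $0$, and rescale time and velocity by $\delta$ and torque by $\delta^2$. As $\delta\to0$, the dynamics tend to a double integrator with an invertible inertia matrix. For that system, $\alpha=(\alpha_0,\alpha_1)$ is mapped bijectively to the final state. So for small $\delta$ the implicit function theorem gives a smooth, locally unique $\alpha(p,q)$ that takes $p$ to $q$ in time $\delta$, for $p,q$ near $0$. Let $\theta(p,q)$ prescribe this torque. Local uniqueness gives Assumption \ref{ass:steer}(b) with $r=n$.

Let $x^\circ$ be the task of coming to rest in time $\delta$. For initial states in $\Omega$, its controls and trajectories are uniformly bounded, and all the trajectories end at $0$. Gronwall's inequality, applied backwards in time, gives $|p-p'|\le C\|u-u'\|_1$. Thus Assumption \ref{ass:reg} holds, and Theorem \ref{thm:lip} applies.
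\end{proof}

\section{Discussion}\label{sec:discussion}

The necessity theorem of \cite{VM} and the controller that accompanies it are the two ends of the trade-off \eqref{eq:law}. At one end, $n$ variables suffice if recovery is never required. At the other, recovery in time $D$ needs infinitely many. For minimum effort control of linear plants, and Lipschitz controllers, we have determined every point in between. The extra memory in the optimal controller holds earlier predictions that are waiting for the corresponding observations to arrive.

The bounds concern the dimension of the memory, and do not imply a particular architecture. They also concern exact performance in the worst case, and their proofs use rapid task switches and specially chosen perturbations. We make no claim about approximate or average performance, which would be the natural next step toward a biological test.

Three gaps remain. For controllers that are only continuous, we do not know whether the rounding in \eqref{eq:cont} can be removed. For minimum jerk movements that end at rest, a factor of three separates our bounds. In that problem the shape of an observed movement reveals the velocity and acceleration that the controller believed it had, and a controller might use this in place of memory. Finally, for nonlinear plants we have proved only lower bounds.

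\end{document}
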